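# SECOND DERIVATIVES OF CONVEX FUNCTIONS AND SENSITIVITY OF GENERALIZED EQUATIONS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The solutions to a generalized equation in a Banach space can be differentiated, in a graphical sense, wherever the multifunction in the equation is proto-differentiable. For subgradient mappings of convex functions, we determine the separable spaces in which such points must exist. We first show that every proper, lower semicontinuous, convex function on any separable Banach space is twice epi-differentiable at a dense set of points of the graph of its subgradient mapping. The second derivative is a quadratic form, possibly with infinite values. If the dual space is separable, the subgradient mapping is also proto-differentiable at a dense set of points of its graph, with a linear, maximal monotone derivative. In every other separable Banach space, some subgradient mapping of this kind is proto-differentiable nowhere.

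## 1. INTRODUCTION

Variational inequalities, and the first-order conditions of many optimization problems, lead to solution mappings of the form

$$(1.1.1)\qquad G(p,z)=\{x\in X\mid z-F(p,x)\in\partial f(x)\}.$$

Here $X$ is a Banach space, $F$ takes values in $X^*$, and $f$ is a proper, lower semicontinuous (lsc), convex function, for instance the indicator of a closed convex set. Levy and Rockafellar [1, Theorem 4.1] showed that if $F$ is semi-differentiable, then $G$ is proto-differentiable in the sense of [2] wherever $\partial f$ is. Their theorem holds in every Banach space. It leaves open whether, for a given $f$, there is even one point to which it applies.

The hypothesis can be verified for problems with special structure, beginning with the polyhedric sets of Haraux [3] and Mignot [4] (see [5] and [6] for later developments). For arbitrary $f$, the known argument requires an inner product. The graph of $\partial f$ is then a Lipschitz manifold, parameterized by $x+x^*$, and Rademacher's theorem supplies tangent spaces. Rockafellar [7] obtained proto-derivatives almost everywhere on the graph in this way in $\mathbb R^n$. The method extends to separable Hilbert spaces (see Mignot [4], Kato [8], and Borwein and Noll [9]). In reflexive spaces, Do [10] proved that proto-differentiation of $\partial f$ corresponds to second-order epi-differentiation of $f$, but this does not produce a point where either is possible.

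Ordinary second-order expansions, which are studied in [9], [11] and the recent preprint [12], cannot fill the gap. Take $f(x)=\sum|x_i|^r$ on $\ell_r$, with $1<r<2$. At every $x$ the weights $|x_i|^{r-2}$ are unbounded, so by Fatou's lemma the second-order difference quotients tend to infinity in some direction.

The present paper settles the existence question for all separable spaces.

**Main Theorem.** *Let $X$ be a separable Banach space.*

(a) *Every proper lsc convex function $f$ on $X$ is twice epi-differentiable, with a generalized quadratic form as its derivative, at a dense set of points of $\operatorname{gph}\partial f$.*

(b) *If $X^*$ is separable, then for every such $f$ the mapping $\partial f$ is proto-differentiable at a dense set of points of its graph, and the proto-derivative there is a linear, symmetric, maximal monotone relation.*

(c) *If $X^*$ is not separable, there is such an $f$ for which $\partial f$ is proto-differentiable at no point of its graph.*

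Part (a) is a version of Alexandrov's theorem that needs no reflexivity and no smoothness or rotundity of the norm. Parts (b) and (c) show that, among separable spaces, the second-order property required in [1] characterizes the Asplund spaces, which are defined by a first-order property. The conclusions concern density, not measure, and we do not treat monotone operators other than subgradient mappings.

The main new tool is a variational principle with small quadratic perturbations, valid in every Banach space for functions that are convex up to a quadratic form of finite rank. Perturbations by sums of squares go back to Borwein and Preiss [13], but theirs are only as smooth as the norm. Ours are squares of linear functionals. We use the principle to make a quadratic lower estimate of $f$ as large as possible. This strategy is modeled on Preiss's maximization of directional derivatives [14], and the improvement step uses an exponential barrier of the kind found in Hopf's maximum principle. The passage from functions to subgradients follows Attouch and Beer [15], and part (c) uses a construction of Stegall [16].

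All spaces are real, and convergence is in norm unless stated otherwise. Standard facts of convex analysis, including the theorems of Ekeland and of Brøndsted and Rockafellar, can be found in [17]. In §2 we define the generalized derivatives, and in §3 we prove the variational principle. Part (a) is proved in §4. Section 5 contains parts (b) and (c), their consequences for (1.1.1), and two examples.

## 2. GENERALIZED DERIVATIVES OF CONVEX FUNCTIONS

**Definition 2.1.** A multifunction $M$ between Banach spaces is *proto-differentiable* at $\xi\in\operatorname{gph}M$ if the sets $(\operatorname{gph}M-\xi)/t$ have the same inner and outer Painlevé–Kuratowski limits as $t\downarrow0$. The common limit is the graph of the *proto-derivative*.

We will need to differentiate both a function and its conjugate. To cover the two cases at once, we call $(Y,W)$ a *dual pair* if $Y$ and $W$ are Banach spaces and either $W=Y^*$ or $Y=W^*$. The prefix "$W$-" refers to the topology $\sigma(Y,W)$. For a proper, convex, $W$-lsc function $g$ on $Y$, let

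$$\Gamma=\{(y,w)\in Y\times W\mid w\in\partial g(y)\}.$$

This set is closed, hence complete. For $\xi=(y,w)\in\Gamma$ and $t>0$, put

$$E_\xi(x)=g(x)-g(y)-\langle w,x-y\rangle,\qquad \Delta_t(h)=t^{-2}E_\xi(y+th).$$

Both functions are convex and nonnegative. For two points of $\Gamma$ we have

$$|g(y)-g(y')|\le\max\{\|w\|,\|w'\|\}\,\|y-y'\|.$$

Thus the affine function subtracted from $g$ in $E_\xi$ depends continuously on $\xi$, uniformly on bounded sets.

**Definition 2.2.** The function $g$ is *twice epi-differentiable* at $\xi\in\Gamma$, with derivative $q$, if the following hold for every $h\in Y$:

(i) $\liminf\Delta_{t_i}(h_i)\ge q(h)$ whenever $t_i\downarrow0$ and the sequence $h_i$ is $W$-convergent to $h$;

(ii) there are $h_t$ with $\|h_t-h\|\to0$ and $\limsup\Delta_t(h_t)\le q(h)$ as $t\downarrow0$.

When no pair is mentioned we take $W=Y^*$, and this is Mosco convergence. The second epi-derivative in the customary normalization is $2q$.

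**Definition 2.3.** A *generalized quadratic form* is an lsc convex function $q:Y\to[0,\infty]$ such that $q(0)=0$, $q(\lambda h)=\lambda^2q(h)$ for $\lambda\ne0$, and

$$q(h+k)+q(h-k)=2q(h)+2q(k).$$

The domain of such a function is a linear subspace, on which $q(h)=q(h,h)$ for a symmetric bilinear form $q(\cdot,\cdot)$. Moreover,

$$(2.3.1)\qquad v\in\partial q(h)\iff h\in\operatorname{dom}q\ \text{ and }\ \langle v,k\rangle=2q(h,k)\text{ for all }k\in\operatorname{dom}q.$$

So the maximal monotone relation $\partial q$ is linear and symmetric.

**Lemma 2.4.** *Let $H$ be proper, convex and $W$-lsc on $Y$, with $H\ge-e\|\cdot\|$ for some $e>0$. For each $\delta>0$ there is $u\in W$ such that $\|u\|\le2e$ and $H\ge\langle u,\cdot\rangle-\delta$.*

*Proof.* If $W=Y^*$, apply the sandwich theorem. If $Y=W^*$, then $H$ is the conjugate of its own conjugate $H_*$ on $W$. Suppose no such $u$ exists. Then the epigraph of $H_*$ misses the open convex set $\{(u,r)\mid\|u\|<2e,\ r<\delta\}$. Separation gives a nonzero $(h,\lambda)\in Y\times[0,\infty)$ with

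$$\langle u,h\rangle-\lambda H_*(u)\le-2e\|h\|-\lambda\delta\qquad(u\in\operatorname{dom}H_*).$$

If $\lambda>0$, then $H(h/\lambda)\le-2e\|h/\lambda\|-\delta$. If $\lambda=0$, then $h\ne0$ and $H(y+sh)\le H(y)-2es\|h\|$ for all $y\in\operatorname{dom}H$ and $s>0$. Both alternatives contradict $H\ge-e\|\cdot\|$. □

## 3. A VARIATIONAL PRINCIPLE

Ekeland's principle leaves an error $e\|h\|$, which overwhelms second-order information near $h=0$. When nonconvexity is confined to finitely many linear coordinates, Lemma 2.4 lets us replace this error by finitely many linear functionals at each scale. Their squares form the perturbation.

**Definition 3.1.** For $\gamma\ge0$, let $\mathcal N(\gamma)$ be the set of functions

$$\pi(h)=\sum_{i=1}^\infty\langle w_i,h\rangle^2\qquad\text{with }w_i\in W,\quad\sum_i\|w_i\|^2\le\gamma.$$

Let $\mathcal N$ be the union of these sets, and let $\mathcal Q\subseteq\mathcal N$ consist of the finite sums.

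Each $\pi\in\mathcal N(\gamma)$ is convex, $W$-lsc, and $W$-continuous on bounded sets. The functional $\pi(h,\cdot)$ belongs to $W$ and has norm at most $\gamma\|h\|$. If $\pi_k\in\mathcal N(\gamma_k)$ and $\sum\gamma_k<\infty$, then $\sum\pi_k\in\mathcal N(\sum\gamma_k)$. We write $|\cdot|$ for the Euclidean norm.

**Proposition 3.2.** *Given $n\ge1$ and $K,\eta>0$, there is a constant $D_0=D_0(n,K,\eta)$ with the following property. Let $(Y,W)$ be a dual pair, and let $L:Y\to\mathbb R^n$ have components $w_i\in W$ with $\sum\|w_i\|^2\le K$. Let $\Phi:Y\to(-\infty,\infty]$ be finite at $0$, with $\Phi\ge\Phi(0)-1$. Suppose that $\Phi+|L(\cdot)|^2$ is convex and $W$-lsc.*

*Then there are $h_0\in Y$, $u_0\in W$ and $\pi\in\mathcal N(\eta)$ such that $\|h_0\|,\|u_0\|\le D_0$, $\Phi(h_0)\le\Phi(0)$, and*

$$(3.2.1)\qquad\Phi(h_0+h)\ge\Phi(h_0)+\langle u_0,h\rangle-\pi(h)\qquad(h\in Y).$$

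*Proof.* For $k\ge0$, put $t_k=2^{-k}$ and $a_k=2(k+1)\sqrt{K/\eta}$. Choose a $1/4$-net $Z_k$ in the ball of radius $a_k$ in $\mathbb R^n$, with $N_k\le(1+8a_k)^n$ elements. Set

$$e_k=\frac{t_k\sqrt\eta}{8(k+1)\sqrt{N_k}},\qquad d=\sum_{k\ge0}\frac{t_k^2}{e_k}.$$

Since $N_k$ grows only polynomially, $d$ is finite.

Starting from $x_0=0$, we construct points $x_k$ and forms $\pi_k\in\mathcal Q$ so that the functions $\Phi_k=\Phi+\sum_{j<k}\pi_j(\cdot-x_{j+1})$ satisfy

$$(3.2.2)\qquad\Phi_k(x_k)\le\min\{\Phi(0),\ \inf\Phi_k+t_k^2\}.$$

This holds for $k=0$. If it holds for $k$, Ekeland's principle gives $x_{k+1}$ with $\|x_{k+1}-x_k\|\le t_k^2/e_k$, $\Phi_k(x_{k+1})\le\Phi_k(x_k)$, and

$$H(h):=\Phi_k(x_{k+1}+h)-\Phi_k(x_{k+1})\ge-\min\{e_k\|h\|,\ t_k^2\}.$$

For each $s\in Z_k$, the function $H(h)+|Lh-t_ks|^2$ is convex and $W$-lsc. Lemma 2.4 gives $u_s\in W$ with $\|u_s\|\le2e_k$ and

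$$H(h)+|Lh-t_ks|^2\ge\langle u_s,h\rangle-t_k^2/16\qquad(h\in Y).$$

Define

$$\pi_k(h)=\frac{|Lh|^2}{a_k^2}+\frac4{t_k^2}\sum_{s\in Z_k}\langle u_s,h\rangle^2.$$

Our choices give $\pi_k\in\mathcal N\big(\eta/(2(k+1)^2)\big)$. If $|Lh|\ge a_kt_k$, then $H(h)+\pi_k(h)\ge0$. Otherwise $|Lh-t_ks|\le t_k/4$ for some $s\in Z_k$, and

$$H(h)+\pi_k(h)\ge-\frac{t_k^2}8+\langle u_s,h\rangle+\frac4{t_k^2}\langle u_s,h\rangle^2\ge-\frac{3t_k^2}{16}\ge-t_{k+1}^2.$$

As $\Phi_{k+1}(x_{k+1})=\Phi_k(x_{k+1})$, this proves (3.2.2) for $k+1$.

The points $x_k$ converge to some $h_0$, and $\|h_0-x_k\|\le d$ for all $k$. Let $\Phi_\infty=\sup_k\Phi_k$. For $j\le k$, (3.2.2) gives

$$\Phi_j(x_k)\le\min\{\Phi(0),\ \inf\Phi_\infty+t_k^2\}.$$

Let $k\to\infty$, using lower semicontinuity, and then let $j\to\infty$. We find that $h_0$ minimizes $\Phi_\infty$ and that $\Phi(h_0)\le\Phi(0)$. Expanding the quadratic terms about $h_0$ yields (3.2.1), with

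$$\pi=\sum_j\pi_j\in\mathcal N(\eta),\qquad u_0=-2\sum_j\pi_j(h_0-x_{j+1},\cdot)\in W.$$

We may take $D_0=(1+2\eta)d$. □

## 4. EXISTENCE OF SECOND-ORDER EPI-DERIVATIVES

Part (a) of the Main Theorem is the case $W=Y^*$ of the following result.

**Theorem 4.1.** *Let $(Y,W)$ be a dual pair with $Y$ separable, and let $g$ be proper, convex and $W$-lsc on $Y$. At a norm-dense set of points of $\Gamma$, the function $g$ is twice epi-differentiable and its derivative is a $W$-lsc generalized quadratic form.*

*Proof.* Let $U_1,U_2,\dots$ be open balls forming a base for the norm topology of $Y$. We measure the size of $Q\in\mathcal Q$ by

$$\Lambda_j(Q)=\min\Big\{1,\inf_{U_j}Q\Big\},\qquad\Psi(Q)=\sum_{j\ge1}2^{-j-1}\Lambda_j(Q)\in[0,\tfrac12].$$

*Construction of the point.* We choose inductively $\xi_k=(y_k,w_k)\in\Gamma$, $\pi_k\in\mathcal N$, $Q_k\in\mathcal Q$, a closed ball $B_k$ with center $y_k$ and radius $r_k$, and a number $0<\delta_k\le r_k/2$, such that

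$$(4.1.1)\qquad E_{\xi_k}(x)+\pi_k(x-y_k)\ge Q_k(x-y_k)\qquad(x\in B_k).$$

Start with any $\xi_0\in\Gamma$ and $\delta_0>0$, and take $r_0=2\delta_0$ and $\pi_0=Q_0=0$.

Consider a triple $(\xi',\pi',Q')\in\Gamma\times\mathcal N\times\mathcal Q$, with $\xi'=(y',w')$. Call it *admissible at stage $k$* if its *gain* $\gamma=\Psi(Q')-\Psi(Q_k)$ is nonnegative and the following hold:

(A1) $\|\xi'-\xi_k\|<\delta_k$, $\ \pi'-\pi_k\in\mathcal N(\gamma)$, and $Q'\ge(1-\gamma)Q_k$;

(A2) $E_{\xi'}(x)+\pi'(x-y')\ge(1-\gamma)Q_k(x-y')-\gamma\|x-y'\|^2$ for all $x\in B_k$;

(A3) $E_{\xi'}(x)+\pi'(x-y')\ge Q'(x-y')$ for all $x$ near $y'$.

The triple $(\xi_k,\pi_k,Q_k)$ is itself admissible. Choose an admissible triple $(\xi_{k+1},\pi_{k+1},Q_{k+1})$ whose gain $\gamma_k$ is at least half the supremum of all admissible gains. By (A3), choose $r_{k+1}\le r_k/2$ so that (4.1.1) holds for $k+1$. Then $B_{k+1}\subseteq B_k$.

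Finally, choose $\delta_{k+1}\le r_{k+1}/2$ with $\delta_{k+1}<\delta_k-\|\xi_{k+1}-\xi_k\|$. Take it so small that every $\xi=(y,w)\in\Gamma$ with $\|\xi-\xi_{k+1}\|\le\delta_{k+1}$ satisfies

$$(4.1.2)\qquad E_\xi(x)+\pi_{k+1}(x-y)\ge(1-\gamma_k)Q_k(x-y)-(\gamma_k+2^{-k})\|x-y\|^2$$

for all $x\in B_k\setminus B_{k+1}$. This is possible by (A2) and the continuous dependence on $\xi$, because $\|x-y\|\ge r_{k+1}/2$ for these $x$.

The points $\xi_k$ converge to some $\xi=(y,w)\in\Gamma$, and $\|\xi-\xi_k\|<\delta_k$ for every $k$. In particular $y$ is interior to each $B_k$, and $\bigcap B_k=\{y\}$. Since $\xi_0$ and $\delta_0$ were arbitrary, it suffices to prove the conclusion at $\xi$.

*The lower estimate.* We have $\sum\gamma_k\le1/2$. Put

$$S_k=\sum_{i\ge k}\gamma_i,\qquad\varepsilon_k=\sup_{i\ge k}(\gamma_i+2^{-i}),\qquad R_k=\Big(\prod_{i\ge k}(1-\gamma_i)\Big)Q_k.$$

Then $S_k\to0$ and $\varepsilon_k\to0$. By (A1), the forms $R_k$ increase, and

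$$(1-S_k)Q_k\le R_k\le(1-\gamma_k)Q_k.$$

Their supremum $R$ is a $W$-lsc generalized quadratic form. The forms $\pi_k$ increase to some $\pi$ with $\pi-\pi_k\in\mathcal N(S_k)$.

Let $\Delta_t$ be the difference quotients at $\xi$, and put $\varphi_t=\Delta_t+\pi$. These functions are convex, $W$-lsc and nonnegative, and they vanish at $0$. Applying (4.1.2) on each set $B_i\setminus B_{i+1}$ with $i\ge m$ gives

$$(4.1.3)\qquad\varphi_t(h)\ge R_k(h)-\varepsilon_m\|h\|^2\qquad\text{if }m\ge k\text{ and }y+th\in B_m.$$

A $W$-convergent sequence is bounded, and $R_k$ and $\pi$ are $W$-continuous on bounded sets. So (4.1.3) proves Definition 2.2(i) with $q=R-\pi$.

We claim that for every $\bar h\in Y$,

$$(4.1.4)\qquad\text{there are }h_t\to\bar h\text{ with }\limsup_{t\downarrow0}\varphi_t(h_t)\le R(\bar h).$$

This gives Definition 2.2(ii). It also gives $q\ge0$, so that $q$ is a generalized quadratic form. Since $q$ is convex and $W$-lsc on bounded sets, it is $W$-lsc (by the Krein–Šmulian theorem when $Y=W^*$). Thus only the claim remains.

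*Proof of claim (4.1.4).* We may suppose that $a:=R(\bar h)$ is finite. Since $\varphi_t(\lambda h)=\lambda^2\varphi_{\lambda t}(h)$ for $\lambda>0$, we may also suppose that $a\le1/2$.

If the claim fails, there are $\alpha\in(0,1/2]$ and a set $T$ of positive numbers accumulating at $0$ such that, for $t\in T$, we have $\varphi_t\ge a+3\alpha$ on the ball of radius $\alpha$ about $\bar h$. Since $\varphi_t\ge0$, it follows that

$$\varphi_t(\bar h+h)-a-3\alpha\ge-(2/\alpha)\|h\|\qquad(h\in Y).$$

Put $M=4/\alpha$. For each $t\in T$, Lemma 2.4 gives $\ell_t\in W$ with $\|\ell_t\|\le M$ and

$$(4.1.5)\qquad\varphi_t(h)\ge a+2\alpha+\ell_t(h-\bar h)\qquad(h\in Y).$$

From this we will produce an admissible triple whose gain is too large.

*Step 1: choice of constants.* Put $c=\alpha^2/36$, and choose $\zeta\in(0,1]$ with $6\zeta+M^2\zeta^2\le c/32$. The forms $R_k$ are continuous and increase to $R$. Hence there is a ball $U_j$ containing $\bar h$, of diameter at most $\zeta$, such that

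$$(4.1.6)\qquad R_k\ge a-\zeta\quad\text{on }U_j$$

for all large $k$. Define $\theta>0$ by

$$2^{-j-4}c^2/\theta=5+2M^2.$$

For $\kappa>0$, put $\eta_0=\kappa e^{-c/\theta}/\theta$ and $\eta_1=\kappa e^{c/\theta}/\theta$. Fix $\kappa$ so small that

$$\eta_1\le\tfrac14,\qquad\kappa e^{c/\theta}\le\alpha,\qquad\frac{\eta_1c^2}{8\theta}\le\frac\zeta2.$$

None of these constants depends on $k$. Now fix $k$ so large that (4.1.6) holds and $S_k,\varepsilon_k\le\eta_0$. A large radius $D$ will be chosen next, and a small $t\in T$ last.

*Step 2: the barrier.* Put $A=R_k+\ell_t^2\in\mathcal Q$. If $A(h-\bar h)\le2c$, then

$$|\ell_t(h-\bar h)|\le\sqrt{2c},\qquad R_k(h)\le(\sqrt a+\sqrt{2c})^2\le a+2\sqrt c+2c.$$

As $6\sqrt c=\alpha$, inequality (4.1.5) shows that

$$(4.1.7)\qquad A(h-\bar h)\le2c\quad\Longrightarrow\quad\varphi_t(h)-R_k(h)\ge\alpha.$$

Define

$$\rho(h)=\max_{0\le\lambda\le1}\{c\lambda-A(h-\lambda\bar h)\},\qquad b(h)=\kappa e^{\rho(h)/\theta}.$$

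Then $\rho(0)\ge0$, $\rho\le c$ and $b\le\alpha$.

The function $A-b$ is convex. To check this, write $A(h)=|Lh|^2$, where $L$ has finitely many components in $W$, and regard $\rho$ and $b$ as functions of $s=Lh$. The function $\rho$ is concave, being a partial maximum of a jointly concave function, while $\rho+|s|^2$ is convex. Thus $\rho$ has a Lipschitz gradient. If $\lambda$ attains the maximum, then

$$|\nabla\rho|^2=4|s-\lambda L\bar h|^2\le4(c-\rho).$$

Therefore, almost everywhere,

$$\nabla^2b\le4\kappa\theta^{-2}e^{\rho/\theta}(c-\rho)I\le4\eta_1I\le I,$$

which proves the convexity.

Let $\Phi=\varphi_t-R_k-b$ on the ball $\|h\|\le D$, and let $\Phi=\infty$ elsewhere. Then $\Phi+2A$ is convex and $W$-lsc, and $\Phi(0)\le-\kappa$. For fixed $D$ and all sufficiently small $t$, (4.1.3) gives

$$(4.1.8)\qquad\varphi_t(h)-R_k(h)\ge-\kappa(1-e^{-c/\theta})\qquad(\|h\|\le D).$$

In particular, $\Phi\ge-\kappa-\alpha\ge-1\ge\Phi(0)-1$.

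Apply Proposition 3.2 to $\Phi$, with the map $\sqrt2L$ and the tolerance $\eta_0$. We obtain $h_0$, $u_0$ and a form $\pi_*\in\mathcal N(\eta_0)$. Since $R_k$ is fixed and $\|\ell_t\|\le M$, the bound $D_0$ on $\|h_0\|$ and $\|u_0\|$ is *independent of $D$ and $t$*. We require $D>D_0$.

From $\Phi(h_0)\le-\kappa$ and (4.1.8) we get $b(h_0)\ge\kappa e^{-c/\theta}$. Thus

$$\rho(h_0)\ge-c,\qquad\eta:=b(h_0)/\theta\in[\eta_0,\eta_1].$$

Let $\lambda$ attain the maximum defining $\rho(h_0)$. Then $A(h_0-\lambda\bar h)\le2c$. If $\lambda=1$, (4.1.7) would give $\Phi(h_0)\ge0$. Hence $\lambda<1$, and the derivative with respect to $\lambda$ of the maximized expression is nonpositive. The functional $\nu=-2A(h_0-\lambda\bar h,\cdot)\in W$ therefore satisfies

$$(4.1.9)\qquad\nu(\bar h)\ge c,\qquad\nu(h)^2\le8cA(h)\quad(h\in Y).$$

*Step 3: the new triple.* Keeping $\lambda$ fixed shows that $\rho(h_0+h)\ge\rho(h_0)+\nu(h)-A(h)$. Consequently

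$$b(h_0+h)-b(h_0)\ge\theta\eta\big(e^{(\nu(h)-A(h))/\theta}-1\big).$$

The right side is always at least $\eta\nu(h)-\eta A(h)$. For small $h$ it is at least

$$\eta\nu(h)-2\eta A(h)+\frac\eta{2\theta}\nu(h)^2,$$

because the remainder in its second-order expansion is $O(A(h)^{3/2})$. Set

$$v=u_0+2R_k(h_0,\cdot)+\eta\nu,\qquad Q'=(1-2\eta)R_k+\frac\eta{2\theta}\nu^2,\qquad\pi'=\pi+\pi_*+2\eta\ell_t^2,$$

and

$$J(h)=\varphi_t(h_0+h)-\varphi_t(h_0)-\langle v,h\rangle+\pi_*(h)+2\eta\ell_t(h)^2.$$

Inequality (3.2.1) now gives

$$(4.1.10)\qquad J(h)\ge(1-2\eta)R_k(h)\ \text{ if }\|h_0+h\|\le D,\qquad J(h)\ge Q'(h)\ \text{ for small }h.$$

The quantities $\|h_0\|$, $\|v\|$ and $\varphi_t(h_0)\le R_k(h_0)+\alpha$ are bounded independently of $D$ and $t$. By (4.1.3) with $m=k$, there is thus a constant $C$, independent of $D$ and $t$, such that

$$J(h)\ge R_k(h)-\varepsilon_k\|h\|^2-C(1+\|h\|)\qquad\text{if }y+t(h_0+h)\in B_k.$$

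Fix $D$ so large that $C(1+\|h\|)\le\eta_0\|h\|^2$ whenever $\|h\|\ge D-D_0$. Together with (4.1.10), this yields

$$(4.1.11)\qquad J(h)\ge(1-2\eta)R_k(h)-2\eta\|h\|^2\qquad\text{if }y+t(h_0+h)\in B_k.$$

Let $\xi'=(y',w')$, where $y'=y+th_0$ and $w'=w+t(v-2\pi(h_0,\cdot))$. Direct substitution gives

$$t^2J(h)=g(y'+th)-g(y')-\langle w',th\rangle+\pi'(th).$$

Since $J\ge0$ near $0$ and $g$ is convex, $w'$ is a subgradient of $g$ at $y'$. So $\xi'\in\Gamma$. Also $\|\xi'-\xi\|=O(t)$. We can therefore fix $t\in T$ so small that both (4.1.8) and $\|\xi'-\xi_k\|<\delta_k$ hold.

Since $S_k\le\eta_0\le\eta$, we have

$$Q'\ge(1-2\eta)R_k\ge(1-3\eta)Q_k,\qquad\pi'-\pi_k\in\mathcal N\big((2+2M^2)\eta\big).$$

In view of (4.1.10) and (4.1.11), the triple $(\xi',\pi',Q')$ is admissible at stage $k$ provided that

$$(4.1.12)\qquad\Psi(Q')-\Psi(Q_k)\ge(3+2M^2)\eta.$$

*Step 4: the gain.* For every $i$ we have $\Lambda_i(Q')\ge\Lambda_i(Q_k)-3\eta$. We improve this for $i=j$. Put $\mu=\inf_{U_j}R_k\le a$, and let $h\in U_j$.

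If $R_k(h)\ge a+\zeta$, then $Q'(h)\ge(1-2\eta)\mu+\zeta/2$. Otherwise (4.1.6) and the parallelogram law give

$$R_k(h-\bar h)=2R_k(h)+2R_k(\bar h)-4R_k\Big(\frac{h+\bar h}2\Big)\le6\zeta.$$

Then $A(h-\bar h)\le c/32$, and (4.1.9) gives $\nu(h)\ge c/2$. In both cases,

$$Q'(h)\ge(1-2\eta)\mu+\frac{\eta c^2}{8\theta}.$$

The right side is at most $1$, so

$$\Lambda_j(Q')\ge\Lambda_j(Q_k)-3\eta+\frac{\eta c^2}{8\theta}.$$

Summing over $i$ and using the definition of $\theta$, we obtain

$$\Psi(Q')-\Psi(Q_k)\ge(5+2M^2)\eta-\tfrac32\eta.$$

This proves (4.1.12). The new triple is therefore admissible, with gain at least $3\eta_0$. But no admissible gain at stage $k$ exceeds $2\gamma_k\le2S_k\le2\eta_0$. This contradiction proves the claim. □

## 5. PROTO-DIFFERENTIABILITY OF THE SOLUTION SET

In a nonreflexive space, Mosco convergence of functions need not give graph convergence of their subgradients. We obtain the stronger conclusion by applying Theorem 4.1 to the conjugate function.

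**Theorem 5.1.** *Let $X$ be a Banach space with separable dual, and let $f$ be proper, lsc and convex on $X$. There is a dense subset $\mathcal D$ of $\operatorname{gph}\partial f$ such that, at each point of $\mathcal D$, the function $f$ is twice epi-differentiable with a generalized quadratic form $q$ as its derivative, and $\partial f$ is proto-differentiable with proto-derivative $\partial q$.*

*Proof.* Apply Theorem 4.1 with $Y=X^*$, $W=X$ and $g=f^*$. Then $\Gamma$ is the graph of $(\partial f)^{-1}$. Let $(x^*,x)$ be one of the points obtained, with difference quotients $\psi_t$ and derivative $q_*$. Let $\Delta_t$ be the difference quotients of $f$ at $(x,x^*)$. Direct calculation gives

$$\Delta_t^*=\psi_t,\qquad\operatorname{gph}\partial\Delta_t=t^{-1}\big(\operatorname{gph}\partial f-(x,x^*)\big).$$

Let $q$ be the conjugate of $q_*$ on $X$. Since $q_*$ is weak* lsc, $q^*=q_*$. Conjugation preserves homogeneity of degree two. It also preserves the parallelogram law, as one sees by writing the dual variables in $q(h+k)+q(h-k)$ as $u+v$ and $u-v$. Thus $q$ is a generalized quadratic form.

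Suppose $t_i\downarrow0$ and $h_i\to h$ weakly. Given $v\in X^*$, choose $v_t\to v$ with $\limsup\psi_t(v_t)\le q_*(v)$. Fenchel's inequality gives

$$\liminf\Delta_{t_i}(h_i)\ge\langle v,h\rangle-q_*(v).$$

Taking the supremum over $v$ proves Definition 2.2(i) for $f$.

Suppose Definition 2.2(ii) fails at $h$. Then $q(h)<\infty$. As in (4.1.5), Lemma 2.4 gives $\alpha>0$, $t_i\downarrow0$ and a bounded sequence $\ell_i\in X^*$ with

$$\Delta_{t_i}\ge q(h)+\alpha+\langle\ell_i,\cdot-h\rangle.$$

Equivalently, $\psi_{t_i}(\ell_i)\le\langle\ell_i,h\rangle-q(h)-\alpha$. Since $X$ is separable, a subsequence of $\ell_i$ has a weak* limit $\ell$. Then $q_*(\ell)\le\langle\ell,h\rangle-q(h)-\alpha$, contrary to the definition of $q$. Hence $f$ is twice epi-differentiable.

Now let $v\in\partial q(h)$. Definition 2.2(ii), applied to $f$ and to $f^*$, gives $h_t\to h$ and $v_t\to v$ with

$$\Delta_t(h_t)+\psi_t(v_t)-\langle v_t,h_t\rangle\to0.$$

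By the Brøndsted–Rockafellar theorem, the distance from $(h_t,v_t)$ to $\operatorname{gph}\partial\Delta_t$ tends to zero. So $(h,v)$ lies in the inner limit of these graphs.

Conversely, suppose $t_i\downarrow0$, $v_i\in\partial\Delta_{t_i}(h_i)$ and $(h_i,v_i)\to(h,v)$. Then

$$q(h)+q_*(v)\le\liminf\big(\Delta_{t_i}(h_i)+\psi_{t_i}(v_i)\big)=\langle v,h\rangle.$$

Thus the outer limit is contained in $\operatorname{gph}\partial q$. □

The assumption on the dual space is necessary.

**Theorem 5.2.** *If $X$ is separable and $X^*$ is not, there is a proper lsc convex function $f$ on $X$ such that $\partial f$ is proto-differentiable at no point of its graph.*

*Proof.* We use the following form of Stegall's theorem [16, Theorem 1]. There is a weak* compact set $K\subseteq X^*$ carrying a dyadic system of nonempty, relatively clopen sets $I$, each the disjoint union of its two successors. There are also vectors $x_I\in X$ with $\|x_I\|\le2$ and

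$$\sum_I\ \sup_{v\in K}|\langle v,x_I\rangle-1_I(v)|\le1.$$

Let $\tau$ range over the nonempty finite sequences of positive integers. Start with $I_\varnothing=K$. Inside each set $I_\sigma$ already chosen, choose infinitely many disjoint dyadic sets $I_{\sigma1},I_{\sigma2},\dots$. Put $e_\tau=x_{I_\tau}$.

A *branch* $\beta$ is the set of initial segments $\beta_1,\beta_2,\dots$ of an infinite sequence. For each branch, compactness gives $v\in\bigcap_nI_{\beta_n}$. This functional satisfies

$$(5.2.1)\qquad\sum_\tau|v_\tau-1_\beta(\tau)|\le1,\qquad\text{where }v_\tau=\langle v,e_\tau\rangle.$$

Put $s_n=2^{-n^2}$, and write $s_\tau=s_n$ when $\tau$ has length $n$. Define $\omega:\mathbb R\to[0,\infty)$ by $\omega(0)=0$ and $\omega'(a)=\tanh(a^3)$. This function is convex and vanishes only at $0$. Its first three derivatives are bounded, and $\omega''(a)\le3a^2$. The function

$$g(x^*)=\sum_\tau s_\tau^2\,\omega\big(\langle x^*,e_\tau\rangle/s_\tau\big)$$

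is convex and weak* lsc, with $g(0)=0$. Hence $g=f^*$ for a proper lsc convex function $f$ on $X$.

Fix $(x,x^*)\in\operatorname{gph}\partial f$, and put $a_\tau=\langle x^*,e_\tau\rangle/s_\tau$. Since $g(x^*)<\infty$, we have $a_{\sigma i}\to0$ as $i\to\infty$, for every $\sigma$. We can therefore choose a branch with $|a_{\beta_n}|\le2^{-n}$. Take $v$ as in (5.2.1), and define

$$h=\sum_\tau\omega''(a_\tau)v_\tau e_\tau.$$

This series converges absolutely. We show that $(h,v)$ lies in the outer limit of the sets $t^{-1}(\operatorname{gph}\partial f-(x,x^*))$, but not in their inner limit. Below, $C$ denotes an absolute constant.

For $t>0$, put

$$c_\tau(t)=\frac{s_\tau}t\big[\omega'(a_\tau+tv_\tau/s_\tau)-\omega'(a_\tau)\big],\qquad h_t=\sum_\tau c_\tau(t)e_\tau.$$

Subtracting the two series term by term, we can write $g(x^*+tv+u)=g(x^*+u)+\Theta(u)$. The terms of $\Theta$ are bounded by $ts_\tau|v_\tau|$, and their derivatives are bounded in norm by $C\min\{t|v_\tau|,s_\tau\}$. Both bounds are summable, by (5.2.1). Thus $\Theta$ is finite and differentiable, with derivative $th_t$ at $0$. Comparing directional derivatives gives

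$$x+th_t\in\partial g(x^*+tv).$$

Take $t_n=(s_ns_{n+1})^{1/2}$. Off the branch, $|c_\tau(t)|\le C|v_\tau|$, so that part of the series for $h_{t_n}$ tends to the corresponding part of $h$ by dominated convergence. On the branch,

$$\sum_m|c_{\beta_m}(t_n)-\omega''(a_{\beta_m})v_{\beta_m}|\le C\sum_{m\le n}\frac{t_n}{s_m}+C\sum_{m>n}\Big(\frac{s_m}{t_n}+4^{-m}\Big)\to0.$$

Hence $h_{t_n}\to h$, and $(h,v)$ lies in the outer limit.

Any finite part of the series for $g$ is differentiable, and the remaining part is convex. Monotonicity of the subgradients of the remaining part gives the following inequality. If $x+th'\in\partial g(x^*+tv')$, then for every finite set $\mathcal T$ of indices,

$$(5.2.2)\qquad\langle v',h'\rangle\ge\sum_{\tau\in\mathcal T}\frac{s_\tau}t\big[\omega'(a_\tau+tv'_\tau/s_\tau)-\omega'(a_\tau)\big]v'_\tau,$$

where $v'_\tau=\langle v',e_\tau\rangle$.

Suppose $(h,v)$ lies in the inner limit. Then there are such pairs $(h',v')$ for $t=s_n$ that converge to $(h,v)$. Apply (5.2.2) with $\mathcal T=\mathcal T_0\cup\{\beta_n\}$, where $\mathcal T_0$ is a fixed finite set. Since $a_{\beta_n}\to0$ and $v'_{\beta_n}\to1$, the limit is

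$$\langle v,h\rangle\ge\sum_{\tau\in\mathcal T_0}\omega''(a_\tau)v_\tau^2+\omega'(1).$$

As $\mathcal T_0$ increases, the sum tends to $\langle v,h\rangle$. This is impossible, because $\omega'(1)>0$. □

We return to the solution mapping (1.1.1), with $p$ in a Banach space $P$. The mapping $F:P\times X\to X^*$ is *semi-differentiable* at $(\bar p,\bar x)$ if, for every $(p,h)$, the quotient

$$t^{-1}\big[F(\bar p+tp',\bar x+th')-F(\bar p,\bar x)\big]$$

has a limit $DF(p,h)$ as $t\downarrow0$ and $(p',h')\to(p,h)$.

**Corollary 5.3.** *Let $X$ be separable, let $\bar x\in G(\bar p,\bar z)$, and let $F$ be semi-differentiable at $(\bar p,\bar x)$.*(a) *Suppose $X^*$ is separable, and let $\mathcal D$ be the set in Theorem 5.1, which depends only on $f$. If $(\bar x,\bar z-F(\bar p,\bar x))\in\mathcal D$, with associated form $q$, then $G$ is proto-differentiable at $((\bar p,\bar z),\bar x)$. Its proto-derivative is*

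$$(5.3.1)\qquad G'(p,z)=\{h\in\operatorname{dom}q\mid\langle z-DF(p,h),k\rangle=2q(h,k)\text{ for all }k\in\operatorname{dom}q\}.$$

*If $F(\bar p,\cdot)$ is continuous, the pairs $(\bar z,\bar x)$ satisfying this membership condition are dense in $\operatorname{gph}G(\bar p,\cdot)$.*

(b) *Suppose $X^*$ is not separable, and let $f$ be the function in Theorem 5.2. Then $G$ is not proto-differentiable at $((\bar p,\bar z),\bar x)$.*

*Proof.* The graph of $G$ is obtained from that of $(p,x)\mapsto F(p,x)+\partial f(x)$ by permuting coordinates. By [1, Proposition 3.4], adding a semi-differentiable mapping preserves proto-differentiability, and the derivatives add. Applying this to $F$ and to $-F$ shows that $G$ and $\partial f$ are proto-differentiable at exactly the corresponding points. Theorems 5.1 and 5.2, with (2.3.1), now give (5.3.1) and (b).

For the density assertion, note that $(x,x^*)\mapsto(x^*+F(\bar p,x),x)$ maps $\operatorname{gph}\partial f$ continuously onto $\operatorname{gph}G(\bar p,\cdot)$. □

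We end with an application outside Hilbert space and an example concerning separability.

**Example 5.4.** Let $\Omega\subseteq\mathbb R^n$ be a bounded open set, let $2<r<\infty$, and let $C$ be any nonempty closed convex subset of $X=W_0^{1,r}(\Omega)$. It may encode obstacles, gradient bounds or nonlocal constraints. Let $f$ be its indicator. For $p\in L^\infty(\Omega)$, put

$$F(p,u)=-\operatorname{div}\big(p|\nabla u|^{r-2}\nabla u\big).$$

This mapping is continuously differentiable. If $\bar p$ is bounded below by a positive constant, then $G(\bar p,z)$ consists, for each $z\in X^*$, of the unique minimizer of

$$\frac1r\int_\Omega\bar p\,|\nabla u|^r-\langle z,u\rangle\qquad\text{over }u\in C.$$

Corollary 5.3 gives a dense set of loads $\bar z\in X^*$ at which $G$ is proto-differentiable jointly in the coefficient and the load. Its proto-derivative is described by the linear equation (5.3.1). No polyhedricity of $C$, nondegeneracy of $\nabla u$, or Lipschitz continuity of the solution is required.

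**Example 5.5.** Separability of $X$ cannot be dropped from Theorem 5.1, even for Hilbert spaces. Let $I$ be uncountable. On $\ell_2(I)$, put $f(x)=\sum_i\omega(x_i)$, where $\omega(0)=\omega'(0)=0$ and

$$\omega'(a)=a(2+\sin\log|a|)\qquad(a\ne0).$$

Then $f$ is convex and has a Lipschitz gradient. Every $x$ has a zero coordinate, say $x_i$, and with $e_i$ the corresponding unit vector,

$$t^{-1}\big[\nabla f(x+te_i)-\nabla f(x)\big]=(2+\sin\log t)\,e_i.$$

The outer limit of the rescaled graphs therefore contains both $(e_i,e_i)$ and $(e_i,3e_i)$. By Lipschitz continuity, the inner limit contains at most one point above $e_i$. Thus $\partial f$ is nowhere proto-differentiable.
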